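# Exact Switching Conditions for Ergodic Backward Products over Classes of Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study backward products of the matrices $I+a_tB_{\theta_t}$, where the mode $\theta_t$ selects a weighted digraph and the deterministic step sizes $a_t$ keep the diagonal entries eventually bounded away from zero. Huang, Li, and Zhang proved almost sure ergodicity for a finite ergodic Markov chain, a union graph with a spanning tree, and nonsummable, square summable step sizes. They asked what happens for periodic chains. For finitely many modes, we replace the Markov assumption by a recurrence condition on an arbitrary process and remove square summability. When this condition fails, ergodicity fails for some step sizes and some network in which the same sets of modes produce spanning trees. We also give a series test that decides, for a given switching path, step size sequence, and number of agents, whether the products are ergodic for all networks whose union graph has a spanning tree. The test yields exact criteria over this class for periodic finite chains with square summable step sizes, and for irreducible recurrent chains with step sizes decreasing to zero.

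**Key words.** backward product, consensus, ergodicity, periodic Markov chain, random thinning, stochastic approximation

**AMS subject classifications.** 93E15, 60J10, 15B51, 62L20

## 1. Introduction.

Agents that observe one another through noisy links can still reach agreement if they average with a decreasing step size. For $n$ agents and a switching topology, the iteration takes the form

$$X_{t+1}=(I+a_tB_{\theta_t})X_t+a_tD_{\theta_t}W_t,\qquad t\ge0, \tag{1.1}$$

where $-B_{\theta_t}$ is the Laplacian of the current digraph and $W_t$ is noise. Huang [10] reduced mean square consensus to ergodicity of the backward products of $\{I+a_tB_{\theta_t}\}$. Huang, Li, and Zhang [11, Theorem 3.1] established this ergodicity almost surely when $\sum a_t=\infty$, $\sum a_t^2<\infty$, the union graph contains a spanning tree, and $\{\theta_t\}$ is a finite irreducible aperiodic Markov chain. Their second moment analysis needs no balance condition. It does use aperiodicity, and they left the periodic case open [11, section 9].

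This paper determines how far these assumptions can be relaxed. The step sizes are deterministic throughout and keep the diagonal entries eventually bounded away from zero, which is automatic if $a_t\to0$.

The main result, Theorem 3.1, concerns an arbitrary process with finitely many modes. Under a recurrence condition (R), the products are almost surely ergodic whenever $\sum a_t=\infty$. If the union graph has a spanning tree, (R) holds for the chains of [11] and for every mixing stationary process that visits all modes, however slowly it mixes. When (R) fails, there is a counterexample with square summable, nonsummable steps in which the same sets of modes produce spanning trees. This identifies the weakest switching assumption under which the theorem of [11] remains true (Corollary 3.2).

We then fix the step sizes and ask when all $n$-agent networks with a spanning tree in the union graph have ergodic products. Theorem 3.3 gives an exact series test for each switching path. It has two consequences for Markov chains.

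- For finite periodic chains and the step sizes of [11], Theorem 3.4 gives a deterministic necessary and sufficient test, which answers the open question. If $a_t=t^{-\gamma_r}$ on the $r$th residue class, with $\gamma_r\in(1/2,1]$, the test reads $\gamma_{\min}+(n-1)(\gamma_{\max}-\gamma_{\min})\le1$.
- For every irreducible recurrent chain on a countable set, and nonsummable step sizes decreasing to zero, Theorem 3.5 reduces the test to one scalar series. For simple random walk on $\mathbb Z$ and $a_t=t^{-\gamma}$, $0<\gamma\le1$, it reads $\gamma\le1/n$.

Several earlier works are close to ours. Stationary ergodic matrix sequences are treated in [18], but a varying step size destroys stationarity. Nonstationary and correlated topologies are allowed in [4, 14] under balance conditions on the graphs or their conditional means. The infinite flow criterion of [19] requires absolute probabilities bounded away from zero, and [1] extends its sufficiency, in continuous time, to groups of agents joined by a rooted acyclic graph. For general digraphs, infinite total weight on each edge is not enough; examples of this kind go back to [6]. Sufficient conditions for such graphs in [17, 20] ask that products of at least $n-1$ weights or update probabilities have a divergent sum, which excludes square summable weights when $n\ge3$. For power law steps and aperiodic Markov noise, square summability is removed from general stochastic approximation in [13].

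Our method is to keep time $t$ with probability proportional to $a_t$ and study the words spelled by the retained modes. This is a discrete form of uniformization [12]. The counterexamples adapt Moore's combination lock automata [15], and a link between consensus and synchronizing words appears in [5]. Testing a process along arbitrary sets of times is suggested by the Blum–Hanson theorem [2] and by sweeping out [9].

Regarding notation, $|\cdot|$ denotes the Frobenius norm or the cardinality of a set, and $e_i$ is the $i$th unit vector. The positive constants $c,C$ may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for all large arguments.

Section 2 describes the model and section 3 states the results. Section 4 introduces the thinning, and section 5 proves the pathwise test. Periodic chains, convergence rates, and recurrent chains occupy sections 6, 7, and 8. Section 9 concludes.

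## 2. The switching model.

**2.1. Graphs and words.** A generator is a square matrix $B$ with nonnegative off-diagonal entries and zero row sums. Its digraph has the edge $(j,i)$, $j\ne i$, when $B(i,j)>0$. A digraph contains a spanning tree if some node, called a root, has a directed path to every other node. Call a set of nodes closed if no edge enters it from outside. By decomposition into strongly connected components, there is no spanning tree exactly when there are two disjoint nonempty closed sets.

Let $\mathcal M$ be a finite or countable set of modes. A *network* on $n\ge2$ agents is a family $\mathbf B=\{B_l,\ l\in\mathcal M\}$ of $n\times n$ generators with

$$\|\mathbf B\|:=\sup_{l,i}|B_l(i,i)|<\infty .$$

Let $G_l$ be the digraph of $B_l$. A set $\mathcal C\subset\mathcal M$ is *connecting* if $\cup_{l\in\mathcal C}G_l$ contains a spanning tree.

A word is a finite string of modes. Let $\kappa(w)$ be the largest number of disjoint segments of consecutive letters of $w$ such that the letters of each segment form a connecting set. Reversing $w$ does not change $\kappa(w)$, and deleting letters cannot increase it.

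**2.2. Backward products.** Let $\{\theta_t,t\ge0\}$ be an $\mathcal M$-valued process on $(\Omega,\mathcal F,P)$. The step sizes $\{a_t\}$ are deterministic, bounded, and nonnegative. They are *compatible* with $\mathbf B$ if $\|\mathbf B\|\limsup_t a_t<1$. Put $\Psi_{s,s}=I$ and

$$\Psi_{t,s}=(I+a_{t-1}B_{\theta_{t-1}})\cdots(I+a_sB_{\theta_s}),\qquad t>s.$$

The products are *ergodic* if, for each $s$, $\Psi_{t,s}$ tends to a matrix $\Psi_{\infty,s}$ with identical rows. It suffices to check this for large $s$, where compatibility makes all factors stochastic.

For a stochastic matrix $A$, let $\tau(A)=\frac12\max_{i,j}\sum_k|A(i,k)-A(j,k)|$. This coefficient is convex and at most one. It is less than one if $A$ has a positive column, and $\tau(AA')\le\tau(A)\tau(A')$ [16]. When the factors are stochastic and $t'\ge t$, the rows of $\Psi_{t',s}$ are convex combinations of those of $\Psi_{t,s}$, so

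$$|\Psi_{t',s}-\Psi_{t,s}|\le2\sqrt n\,\tau(\Psi_{t,s}). \tag{2.1}$$

Ergodicity is therefore equivalent to $\tau(\Psi_{t,s})\to0$ for all large $s$.

The assumptions used in [11] are as follows.

(A1) $\sum_ta_t=\infty$ and $\sum_ta_t^2<\infty$.

(A2) $\mathcal M$ is finite and $\{\theta_t\}$ is an irreducible aperiodic Markov chain.

(A3) $\mathcal M$ is connecting.

For a set of times $S=\{t_1<\dots<t_m\}$, write $\kappa(S)=\kappa(\theta_{t_1}\cdots\theta_{t_m})$. We will replace (A2)–(A3) by the following condition.

**(R)** For every deterministic sequence of finite sets $S_j$ with $|S_j|\to\infty$, we have $\sup_j\kappa(S_j)=\infty$ with probability one.

A convenient stronger condition is

**(R′)** $\nu(m):=\sup_{|S|=m}P(\kappa(S)=0)\to0$ as $m\to\infty$.

PROPOSITION 2.1. *Condition* (R′) *implies* (R). *Moreover,* (R′) *holds if every $l$ in some finite connecting set satisfies*

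$$\liminf_{t\to\infty}P(\theta_t=l)>0,\qquad \limsup_{j\to\infty}\ \sup_t\operatorname{Cov}\big(1_{\{\theta_t=l\}},1_{\{\theta_{t+j}=l\}}\big)\le0 .$$

*Proof.* Splitting $S$ into $k$ consecutive parts gives

$$P(\kappa(S)<k)\le k\,\nu(\lfloor|S|/k\rfloor), \tag{2.2}$$

which proves the first claim. For the second, the number of visits to $l$ during $S$ has mean at least $c|S|-C$. For each $\epsilon>0$, its variance is at most $C_\epsilon|S|+\epsilon|S|^2$. By Chebyshev's inequality, the probability of missing $l$ tends to zero uniformly as $|S|\to\infty$. ∎

In particular, (A2)–(A3) imply (R′). So does (A3) for a mixing stationary process in which each mode has positive probability.

## 3. Ergodicity and stochastic approximation.

THEOREM 3.1. *Let $\mathcal M$ be finite, let $\mathbf B$ be a network, and let $\{\theta_t\}$ be an arbitrary process.*

(i) *If* (R) *holds, the products are ergodic with probability one for every compatible step size sequence with $\sum_ta_t=\infty$.*

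(ii) *If* (R) *fails, there are step sizes satisfying* (A1) *and a network with the same connecting sets as $\mathbf B$, possibly on a different number of agents, whose products fail to be ergodic with positive probability.*

The proof uses the tools of sections 4–5 and is given in Appendix B. By Proposition 2.1, part (i) contains [11, Theorem 3.1].

*Remark 1.* Neither step size condition in (i) can be dropped. If $\sum a_t<\infty$, then $\Psi_{t,s}$ is close to $I$ for large $s$. If $a_t=1$ and $I+B_l$ swaps two agents, then $\|\mathbf B\|\limsup a_t=1$ and the products oscillate.

COROLLARY 3.2. *Let $\mathcal M$ be finite. A process yields almost sure ergodicity for all step sizes satisfying* (A1) *and all networks satisfying* (A3) *if and only if it satisfies* (R) *with $\mathcal M$ taken as the only connecting set.*

*Proof.* Additional connecting sets can only increase $\kappa$, so sufficiency follows from part (i). For necessity, apply part (ii) to a directed path with one edge for each mode. ∎

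We next fix the step sizes and the number of agents. Call $\beta>0$ *admissible* if $\beta\limsup_ta_t<1$, and put $p_t=\min\{\beta a_t,1\}$. For a word $w=w_1\cdots w_L$, define

$$\Lambda_w^\beta=\sum_{t_1<\dots<t_L}\ \prod_{k=1}^Lp_{t_k}1_{\{\theta_{t_k}=w_k\}}\prod_{\substack{t_1<t<t_L\\ t\notin\{t_1,\dots,t_L\}}}(1-p_t). \tag{3.1}$$

THEOREM 3.3. *Fix a path $\{\theta_t\}$, a step size sequence, and $n\ge2$. The products are ergodic for every compatible network on $n$ agents satisfying* (A3) *if and only if $\Lambda^\beta_w=\infty$ for every admissible $\beta$ and every word $w$ of length $n-1$.*

For a word $r$ over $\mathbb Z_d$, let $\bar\Lambda_r^\beta$ denote the series (3.1) for the path $t\bmod d$. It is a deterministic series in the step sizes.

THEOREM 3.4. *Let $\{\theta_t\}$ be an irreducible Markov chain on a finite set $\mathcal M$, with period $d$ and any initial distribution.*

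(i) *A given network has almost surely ergodic products for all step sizes satisfying* (A1) *if and only if every cyclic class of the chain is connecting. In that case the same holds for all compatible step sizes with $\sum_ta_t=\infty$.*

(ii) *Fix $n\ge2$ and step sizes satisfying* (A1). *Every network on $n$ agents satisfying* (A3) *has almost surely ergodic products if and only if $\bar\Lambda^\beta_r=\infty$ for all $\beta>0$ and $r\in\mathbb Z_d^{\,n-1}$.*

For a Markov chain with transition matrix $Q$, fix a state $o$ and put $u_t=Q^t(o,o)$ and $U(x)=\sum_{0\le t\le x}u_t$.

THEOREM 3.5. *Let $\{\theta_t\}$ be an irreducible recurrent Markov chain on $\mathcal M$, with any period and initial distribution. Let $a_t$ be nonincreasing, with $a_t\to0$ and $\sum_ta_t=\infty$, and let $n\ge2$. If*

$$\sum_tu_t\,a_t\,\big[a_tU(1/a_t)\big]^{n-2}=\infty, \tag{3.2}$$

*then every network on $n$ agents satisfying* (A3) *has almost surely ergodic products. If the series converges, there is such a network whose products are almost surely not ergodic.*

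These three theorems are proved in sections 5, 6, and 8, respectively.

**3.1. Stochastic approximation.** For the algorithm (1.1) we assume the following.

(A4) The $W_t$ are independent with zero mean, and $\{W_t\}$ is independent of $\{\theta_t\}$. The quantities $\sup_tE|W_t|^2$, $\sup_l|D_l|$, and $E|X_0|^2$ are finite.

Mean square consensus means that $X_t$ converges in $L^2$ to a random vector with equal components.

THEOREM 3.6. *Assume* (A1) *and* (A4). *Then* (1.1) *achieves mean square consensus in each case where Theorem 3.1, 3.4, or 3.5 gives almost sure ergodicity. In particular, it does so when $\mathcal M$ is finite and* (R) *holds.*

*Proof.* The passage from ergodicity to consensus is due to [10], and we include it for completeness. The matrices $\Psi_{t,s}$ are uniformly bounded, and

$$X_t=\Psi_{t,0}X_0+\sum_{v<t}a_v\Psi_{t,v+1}D_{\theta_v}W_v .$$

Define $X_\infty$ by the same formula with $t=\infty$. The noise terms are orthogonal given $\{\theta_t\}$, so the series converges in $L^2$. Its components are equal. Orthogonality also gives

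$$E|X_t-X_\infty|^2\le2E|(\Psi_{t,0}-\Psi_{\infty,0})X_0|^2+C\sum_va_v^2\,E|1_{\{v<t\}}\Psi_{t,v+1}-\Psi_{\infty,v+1}|^2 .$$

The right side tends to zero by dominated convergence. ∎

## 4. The thinned mode sequence.

Throughout this section, the path $\{\theta_t\}$ and an admissible $\beta$ are fixed. On an auxiliary space with probability $\hat P$, declare each time $t$ to be a *mark* with probability $p_t$, independently. Let $T_1<T_2<\cdots$ be the marks. There are almost surely infinitely many if $\sum a_t=\infty$. Put $\xi_j=\theta_{T_j}$, and let $\xi[s,t)$ be the word of modes at the marks in $[s,t)$. When the path is random, we write $\mathbb P=P\otimes\hat P$.

An *occurrence* of $w=w_1\cdots w_L$ is a run of $L$ consecutive marks whose modes spell $w$. Thus $\Lambda_w^\beta$ is the expected number of occurrences of $w$ under $\hat P$.

LEMMA 4.1. *The word $w$ occurs infinitely often with $\hat P$-probability one if $\Lambda_w^\beta=\infty$, and with probability zero otherwise.*

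*Proof.* The second claim is immediate. For the first, let $Z_t$ count the occurrences in $[0,t)$. It is a sum of indicators indexed by the tuples in (3.1). Two indicators are independent if their intervals $[t_1,t_L]$ are disjoint. Two occurrences with intersecting intervals share a mark, and at most $2L-1$ runs share a mark with a given run. Hence

$$\hat EZ_t^2\le(\hat EZ_t)^2+(2L-1)\hat EZ_t .$$

If $\hat EZ_t\to\infty$, Chebyshev's inequality gives $Z_t\to\infty$ in probability. By monotonicity this holds almost surely. ∎

Now suppose $\beta\ge\|\mathbf B\|$. Then $K_l=I+B_l/\beta$ is stochastic. Write $K_w=K_{w_L}\cdots K_{w_1}$, with the empty word giving $I$. Once $\beta a_t\le1$, we have $I+a_tB_l=(1-p_t)I+p_tK_l$. Independence of the marks yields, for all large $s$,

$$\Psi_{t,s}=\hat E\,K_{\xi[s,t)},\qquad \tau(\Psi_{t,s})\le\hat E\,\tau(K_{\xi[s,t)}). \tag{4.1}$$

LEMMA 4.2. *If some word satisfies $\tau(K_w)<1$ and $\Lambda_w^\beta=\infty$, then the products are ergodic.*

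*Proof.* By Lemma 4.1, $[s,\infty)$ almost surely contains infinitely many disjoint occurrences of $w$. Submultiplicativity gives $\tau(K_{\xi[s,t)})\to0$. Apply dominated convergence in (4.1). ∎

The next lemma is a standard argument on compositions of rooted graphs; compare [3].

LEMMA 4.3. *Let $\beta>\|\mathbf B\|$.* (i) *Under* (A3), *some word $w$ of length $n-1$ has $\tau(K_w)<1$.* (ii) *Every word with $\kappa(w)\ge n^2$ has $\tau(K_w)<1$.*

*Proof.* Each $K_l$ has a positive diagonal. Multiplying a nonnegative vector by $K_l$ therefore enlarges its support by the out-neighbors of that support in $G_l$.

For (i), list the nodes of a spanning tree as $i_0,\dots,i_{n-1}$, with parents before children. Choose $w_k$ so that $G_{w_k}$ contains the tree edge entering $i_k$. Then $K_we_{i_0}$ is positive.

For (ii), some node $i_0$ is a root for at least $n$ of the $n^2$ segments. During each of these, the support of $K_{w_k}\cdots K_{w_1}e_{i_0}$ grows unless it is already full. Again $K_w$ has a positive column. ∎

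## 5. The pathwise criterion.

For a map $\varphi$ of a finite set into itself, let $F[\varphi]$ be the stochastic matrix whose $(i,\varphi(i))$th entries equal one. Row $i$ of $F[\varphi_m]\cdots F[\varphi_1]$ is concentrated at $\varphi_1\circ\dots\circ\varphi_m(i)$. A backward product of such matrices thus describes an automaton that reads its input backward in time.

*Proof of Theorem 3.3.* Suppose all the series diverge. Given a compatible network satisfying (A3), choose an admissible $\beta>\|\mathbf B\|$ and apply Lemmas 4.3(i) and 4.2.

Conversely, suppose $\Lambda_w^\beta<\infty$ for a word of length $L=n-1$. Label the agents $0,\dots,L$. For each mode $l$, put $\varphi_l(L)=L$ and, for $i<L$,

$$\varphi_l(i)=\begin{cases}i+1,&l=w_{L-i},\\0,&\text{otherwise.}\end{cases}$$

Define the *lock network*

$$B_l=\beta\,(F[\varphi_l]-I). \tag{5.1}$$

It is compatible, and $K_l=F[\varphi_l]$. Its union graph contains the path $L\to L-1\to\dots\to0$, so (A3) holds.

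Start the automaton at $0$. If it reaches $L$, its last $L$ moves before arrival are $0\to1\to\dots\to L$. During them it reads $w_L,\dots,w_1$ consecutively. Hence $K_{\xi[s,t)}(0,L)=0$ unless $w$ occurs in $[s,t)$.

By (4.1), $\Psi_{t,s}(0,L)$ is at most the part of (3.1) with $t_1\ge s$. For large $s$ this is at most $1/2$, uniformly in $t$. Since $\Psi_{t,s}(L,L)=1$, the products are not ergodic. ∎

*Remark 2.* The network (5.1) depends only on $w$ and $\beta$. It is nonergodic along every path with $\Lambda^\beta_w<\infty$.

## 6. Periodic Markovian switching.

In this section $\{\theta_t\}$ is an irreducible chain with $N<\infty$ states, transition matrix $Q$, and cyclic classes $\mathcal C_r$, $r\in\mathbb Z_d$. By the convergence theorem for finite chains [16], there are $j_0\ge1$ and $\delta>0$ such that

$$Q^j(x,y)\ge\delta\qquad\text{whenever } j\ge j_0,\ x\in\mathcal C_r,\ y\in\mathcal C_{r+j}. \tag{6.1}$$

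LEMMA 6.1. *If every cyclic class is connecting, there are $m$ and $c_0>0$ such that*

$$P(\kappa(S)\ge n^2\mid\theta_0,\dots,\theta_t)\ge c_0$$

*for all $t\ge0$ and all $S\subset(t,\infty)$ with $|S|=m$.*

*Proof.* Take $m=dj_0n^2N$. Some residue class contains $j_0n^2N$ elements of $S$. Keeping every $j_0$th one leaves $n^2N$ times, at distance at least $j_0$ from each other and from $t$. Given $\theta_t$, the modes at these times lie in one known cyclic class. By (6.1), they spell any prescribed word over that class with probability at least $\delta^{n^2N}$. Choose a word that runs through the class $n^2$ times. ∎

*Proof of Theorem 3.4.* (i) If all classes are connecting, Lemma 6.1 gives $\nu(jm+1)\le(1-c_0)^j$. Thus (R′) holds and Theorem 3.1(i) applies.

Suppose some class is not connecting. There is a residue $r$ such that, with positive probability, $\theta_t$ lies in that class for all $t\equiv r$. Set $a_t=1/(t+1)$ at these times and $a_t=0$ elsewhere. On this event, two disjoint nonempty sets of agents are closed in every graph that is used. The corresponding rows of $\Psi_{t,s}$ have disjoint supports, so ergodicity fails.

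(ii) Put $L=n-1$, and suppose first that $\bar\Lambda_r^\beta<\infty$. Label the classes so that $P(\theta_0\in\mathcal C_0)>0$, and choose $w_k\in\mathcal C_{r_k}$. On $\{\theta_0\in\mathcal C_0\}$ we have $\Lambda_w^\beta\le\bar\Lambda^\beta_r$. By Remark 2, the lock network is nonergodic on this event.

Suppose now that all the series diverge. Fix a network satisfying (A3), a number $\beta>\|\mathbf B\|$, and the word $w$ of Lemma 4.3(i). Condition on $\theta_0$, label the classes so that $\theta_0\in\mathcal C_0$, and define $r$ by $w_k\in\mathcal C_{r_k}$.

Lemma 4.1, applied to the path $t\bmod d$, almost surely gives infinitely many disjoint runs of marks with residues $r_1,\dots,r_L$. Also $\sum_tp_tp_{t+i}\le\sum_tp_t^2<\infty$ for each $i\ge1$. Hence almost surely only finitely many gaps between marks are shorter than $j_0$.

Fix marks with both properties. By (6.1), each sufficiently late one of these runs spells $w$ with conditional probability at least $\delta^L$, given the chain up to the preceding mark. So infinitely many of them spell $w$, almost surely. Fubini's theorem and Lemma 4.1 give $\Lambda_w^\beta=\infty$ with probability one, and Lemma 4.2 completes the proof. ∎

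COROLLARY 6.2. *Let $a_t=t^{-\gamma_r}$ for $t\ge1$, $t\equiv r \pmod d$, where $\gamma_r\in(1/2,1]$. All networks on $n$ agents satisfying* (A3) *have almost surely ergodic products if and only if*

$$\gamma_{\min}+(n-1)(\gamma_{\max}-\gamma_{\min})\le1 .$$

*Proof.* Write $\gamma=\gamma_{\min}$, $\Delta=\gamma_{\max}-\gamma$, and $L=n-1$, and fix $\beta>0$. Cut the positive integers into consecutive intervals $I_j=[s_j,s_{j+1})$ with $1\le\sum_{t\in I_j}t^{-\gamma}\le2$. Their lengths tend to infinity and $s_{j+1}/s_j$ is bounded. Therefore

$$\sum_{t\in I_j,\ t\equiv r}p_t\asymp s_j^{\gamma-\gamma_r},\qquad\sum_{t\in I_j}p_t\asymp1 .$$

For any residue word and large $j$, the tuples with $t_k\in I_{j+k-1}$ contribute at least $cs_j^{-L\Delta}$ to (3.1). For the constant word at a residue attaining $\gamma_{\max}$, the tuples with $t_1\in I_j$ and $t_L\in I_{j+i}$ contribute at most $C(i+1)^Ls_j^{-L\Delta}e^{-ci}$. Each value of $t_1$ contributes at most one in total, so small $j$ can be ignored.

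All the series thus diverge exactly when $\sum_js_j^{-L\Delta}=\infty$. This is equivalent to $\sum_tt^{-\gamma-L\Delta}=\infty$. ∎

For example, take $d=2$, $n=3$, and exponents $0.6$ and $0.9$. Then (A1) holds and both residue classes carry infinite total weight, yet ergodicity fails for some network satisfying (A3).

## 7. Convergence rate.

For a given network, (R′) is exactly the condition under which a rate exists uniformly over the step sizes. Let $\mathcal M$ be finite, fix $\bar a>0$ with $\bar a\|\mathbf B\|<1$, and define

$$\Phi(x)=\sup\Big\{E\,\tau(\Psi_{t,s}):\ s\le t,\ \ 0\le a_v\le\bar a,\ \ \sum_{v=s}^{t-1}a_v\ge x\Big\}.$$

For such step sizes, if the products are almost surely ergodic, (2.1) gives

$$E|\Psi_{t,s}-\Psi_{\infty,s}|^2\le4n\,\Phi\Big(\sum_{v=s}^{t-1}a_v\Big).$$

THEOREM 7.1. (i) *For an arbitrary process, $\Phi(x)\to0$ as $x\to\infty$ if and only if* (R′) *holds.*

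(ii) *For an irreducible Markov chain whose cyclic classes are all connecting, $\Phi(x)\le Ce^{-cx}$.*

*Proof.* Choose $\beta\in(\|\mathbf B\|,1/\bar a)$ and let $M$ be the number of marks in $[s,t)$. Call a group $S$ of $m$ consecutive marks good if $\kappa(S)\ge n^2$. There are finitely many words of length $m$. By Lemma 4.3(ii), there is therefore $\rho_m\in(0,1)$ such that the word $w$ of each good group has $\tau(K_w)\le\rho_m$.

(i) Take $a_v=\bar a$ on a finite set $S$ and $a_v=0$ elsewhere. On $\{\kappa(S)=0\}$ we have $\tau(\Psi_{t,0})=1$. Hence $\nu(m)\le\Phi(m\bar a)$, which proves necessity.

Conversely, given $\epsilon>0$, use (2.2) to choose $m$ with $P(\kappa(S)<n^2)\le\epsilon$ whenever $|S|=m$. Given marks with $M\ge Jm$, Markov's inequality shows that at least half of the first $J$ groups are good with probability at least $1-2\epsilon$. By (4.1),

$$E\,\tau(\Psi_{t,s})\le2\epsilon+\rho_m^{J/2}+\hat P(M<Jm).$$

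The mean of $M$ is at least $\beta x$, and its variance is at most its mean. Let $x\to\infty$, then $J\to\infty$, and then $\epsilon\to0$.

(ii) Take $m,c_0$ from Lemma 6.1 and define $z\in(0,1)$ by $z^m=1-c_0(1-\rho_m)$. Given the marks, discard the first and split the others into groups of $m$. Successive conditioning gives $E\,\tau(K_{\xi[s,t)})\le z^{M-m}$. Finally,

$$\hat Ez^M=\prod_{v=s}^{t-1}\big(1-(1-z)p_v\big)\le e^{-(1-z)\beta x}.\qquad∎$$

Under (A2)–(A3), with $a_t=t^{-\gamma}$ and $1/2<\gamma<1$, the mean square error of the products is thus $O(e^{-ct^{1-\gamma}})$. The bound in [11, Theorem 7.2] is $O(t^{1-2\gamma})$. Exponential estimates of this form for Markovian products with a stable mean and regular step sizes are given in [7].

## 8. Application to recurrent switching.

Assume the hypotheses of Theorem 3.5 and fix $\beta>0$. Let $\mathcal G_j$ be generated by $(T_i,\xi_i)$, $i\le j$. The Markov property gives $\mathbb P(\xi_{j+1}=y\mid\mathcal G_j)=q_{T_j}(\xi_j,y)$, where

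$$q_t(x,y)=\sum_{s\ge1}f_t(s)Q^s(x,y),\qquad f_t(s)=p_{t+s}\prod_{0<v<s}(1-p_{t+v}).$$

Define

$$g(x)=\min_{1\le m\le x}\frac{U(m)}m\quad(x\ge1),\qquad h_t=g(1/p_t),$$

where $m$ ranges over integers. The sequence $h_t$ is nonincreasing and at most $2$. Let $\sigma(t)$ be the first $t'>t$ with $\sum_{t<v\le t'}p_v\ge2$.

LEMMA 8.1. *We have $h_t\asymp a_tU(1/a_t)$ and $q_t(o,o)\le4h_t$. For each pair $x,y$, there is $c>0$ such that $q_t(x,y)\ge ch_{\sigma(t)}$ for all large $t$.*

LEMMA 8.2. *If $b_t$ decreases to zero and $\sum_tb_tu_t=\infty$, then $\sum_tb_t1_{\{\theta_t=x\}}=\infty$ almost surely for every state $x$.*

Both lemmas are proved in Appendix A. We also use the conditional Borel–Cantelli lemma [8]: if $Y_j\ge0$ are uniformly bounded and adapted to a filtration $\{\mathcal G_j\}$, then $\sum Y_j$ and $\sum \mathbb E[Y_j\mid\mathcal G_{j-1}]$ almost surely converge or diverge together.

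*Proof of Theorem 3.5.* Put $L=n-1$ and $b_t=p_th_t^{L-1}$. This sequence decreases to zero. By Lemma 8.1, (3.2) is equivalent to $\sum b_tu_t=\infty$ for any choice of $\beta$.

Step 1. Suppose the series converges, and let $w$ consist of $L$ copies of $o$. Successive conditioning and the monotonicity of $h_t$ give

$$E\Lambda_w^\beta\le\sum_j\mathbb E\big[1_{\{\xi_j=o\}}(4h_{T_j})^{L-1}\big]=4^{L-1}\sum_tb_tP(\theta_t=o)\le4^{L-1}\sum_tb_tu_t .$$

The last inequality follows by conditioning on the first visit to $o$. Thus $\Lambda^\beta_w<\infty$ almost surely, and Remark 2 supplies the required network.

Step 2. Suppose the series diverges. Fix a network satisfying (A3), a number $\beta>\|\mathbf B\|$, and the word $w$ of Lemma 4.3(i). For each $v$, the sum of $p_t$ over $\{t:t\le v<\sigma(t)\}$ is at most $3$. Hence

$$\hat E\sum_j(h_{T_j}-h_{\sigma(T_j)})=\sum_v(h_v-h_{v+1})\sum_{t:\,t\le v<\sigma(t)}p_t\le6. \tag{8.1}$$

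For $1\le k\le L$, let $A_j^k$ be the event $\xi_{j-k+1}\cdots\xi_j=w_1\cdots w_k$, and put

$$V_k=\sum_{j\ge k}1_{A_j^k}\,h_{T_j}^{L-k}.$$

Given the path, $V_1$ is a sum over $t$ of independent, uniformly bounded, nonnegative variables. Their total mean is $\sum_tb_t1_{\{\theta_t=w_1\}}$. By Lemma 8.2, $V_1=\infty$ almost surely.

Step 3. Assume $V_k=\infty$ almost surely, where $k<L$. By telescoping, $V_{k+1}$ differs by a finite amount from

$$\sum_{j\ge k}1_{A_j^k}\,h_{T_j}^{L-k-1}\,1_{\{\xi_{j+1}=w_{k+1}\}} .$$

For large $j$, Lemma 8.1 bounds the conditional mean of the $j$th term, given $\mathcal G_j$, from below by $c\,1_{A_j^k}h_{T_j}^{L-k-1}h_{\sigma(T_j)}$. By (8.1), replacing $h_{\sigma(T_j)}$ with $h_{T_j}$ changes these lower bounds by an almost surely summable sequence. After the replacement they sum to $cV_k=\infty$. The conditional Borel–Cantelli lemma gives $V_{k+1}=\infty$ almost surely.

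By induction $V_L=\infty$, and $V_L$ counts the occurrences of $w$. Fubini's theorem and Lemmas 4.1–4.2 finish the proof. ∎

*Remark 3.* For a positive recurrent chain, $U(x)\asymp x$, and summation by parts reduces (3.2) to $\sum a_t=\infty$. Periodicity is therefore harmless when the step sizes decrease to zero. If $U(x)\asymp x^\alpha$ and $a_t=(t+1)^{-\gamma}$, with $\alpha,\gamma\in(0,1]$, the same calculation turns (3.2) into

$$\gamma\le\frac{\alpha}{1+(n-2)(1-\alpha)} .$$

Simple random walk on $\mathbb Z$ has $\alpha=1/2$, which gives $\gamma\le1/n$.

## 9. Concluding remarks.

Random thinning turns ergodicity of the backward products into a question about the recurrence of finite words. This identifies the weakest switching assumption for the theorem of [11], removes square summability from it, and gives exact tests for periodic and recurrent chains.

The equivalences in Theorems 3.4(i) and 7.1(i) hold for each individual network. The other converses concern classes of networks, and a particular member of a class may be ergodic under weaker conditions. Finding the analogue of (3.2) for one prescribed network is a natural next problem.

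## Appendix A.

We first record two renewal estimates. By the strong Markov property, the expected number of visits to $o$ during any $m+1$ consecutive times is at most $U(m)$. Covering $[0,m']$ by such blocks gives $U(m')/m'\le2U(m)/m$ for $1\le m\le m'$. Consequently, for $x,\lambda\ge1$,

$$\frac{U(x)}{2x}\le g(x)\le\frac{2U(x)}x,\qquad g(\lambda x)\ge\frac{g(x)}{4\lambda}. \tag{A.1}$$

Next, put $H_{xy}(m)=\sum_{s=1}^mQ^s(x,y)$. Irreducibility gives $m_0\ge1$ and $c>0$, depending on $x,y$, with $Q^{s+m_0}(x,y)\ge cu_s$ for all $s\ge0$. Since $U(m)\le(1+m_0)U(m-m_0)$ for $m\ge m_0$, we obtain

$$H_{xy}(m)\ge cU(m),\qquad m\ge m_0. \tag{A.2}$$

*Proof of Lemma 8.1.* The first claim follows from (A.1). The probability sequence $f=f_t$ is nonincreasing. Hence $\mu(m)=m(f(m)-f(m+1))$ is a probability distribution on $m\ge1$, and

$$q_t(x,y)=\sum_m\mu(m)\,H_{xy}(m)/m .$$

Take $x=y=o$, so that $H_{oo}\le U$. The terms with $m\le1/p_t$ contribute at most $f(1)U(1/p_t)\le2h_t$. For the other terms, $U(m)/m\le2h_t$. This proves the upper bound.

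For the lower bound, put $\ell=\sigma(t)-t$. Then $\sum_{s>\ell}f(s)\le e^{-2}$ and $\ell p_{\sigma(t)}\le3$. By the monotonicity of $f$,

$$\sum_{m>2\ell}\mu(m)=2\ell f(2\ell+1)+\sum_{s>2\ell}f(s)\le2\sum_{s>\ell}f(s)<\tfrac13 .$$

Also $\sum_{m<m_0}\mu(m)\le m_0p_t\to0$. So $\mu$ gives mass at least $1/2$ to $[m_0,2\ell]$ for large $t$. By (A.2) and (A.1),

$$q_t(x,y)\ge c\,g(2\ell)\ge c\,g(6/p_{\sigma(t)})\ge\frac c{24}\,h_{\sigma(t)}.\qquad∎$$

*Proof of Lemma 8.2.* We use the standard second moment and zero–one argument. Start the chain at $x$ and put $Y_m=\sum_{t\le m}b_t1_{\{\theta_t=x\}}$. Summation by parts and (A.2) give $EY_m\to\infty$. The Markov property and $b_{s+t}\le b_t$ give $EY_m^2\le2(EY_m)^2$. By the Paley–Zygmund inequality, $P(Y_\infty=\infty)\ge1/8$.

This event is invariant under finite permutations of the independent, identically distributed return intervals to $x$. The Hewitt–Savage law shows that it has probability one.

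For a general initial distribution, condition on the time $v$ of the first visit to $x$. The result follows because $\sum_t(b_t-b_{t+v})<\infty$. ∎

## Appendix B.

*Proof of Theorem 3.1(i).* Fix an admissible $\beta>\|\mathbf B\|$. Let $\Omega_0$ be the event that the products are not ergodic, and suppose $P(\Omega_0)>0$.

Step 1. There are $m$ and $c>0$ such that

$$P(\Omega_0\cap\{\kappa(S)\ge n^2\})\ge c\qquad\text{whenever }|S|=m. \tag{B.1}$$

Otherwise, for each $j\ge1$ we could find $S_j$ with $|S_j|=j$ for which this probability is below $2^{-j-1}P(\Omega_0)$. Then $\sup_j\kappa(S_j)<n^2$ with probability at least $P(\Omega_0)/2$, contrary to (R).

Step 2. Since $\sum a_t=\infty$, there are almost surely infinitely many marks. The sets $\hat S_j=\{T_{jm+1},\dots,T_{jm+m}\}$ are independent of the path. Thus (B.1) gives $\mathbb P(\Omega_0\cap\{\kappa(\hat S_j)\ge n^2\})\ge c$ for every $j$. By the reverse Fatou lemma,

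$$\mathbb P\big(\Omega_0\cap\{\kappa(\hat S_j)\ge n^2\text{ for infinitely many }j\}\big)\ge c .$$

There are finitely many words of length $m$. So there is a word $w$ with $\kappa(w)\ge n^2$ such that, with positive $\mathbb P$-probability, $\Omega_0$ holds and $w$ occurs infinitely often. By Fubini's theorem and Lemma 4.1, $\Lambda_w^\beta=\infty$ on a subset of $\Omega_0$ of positive probability. On that subset the products are ergodic by Lemmas 4.3(ii) and 4.2. This contradicts the definition of $\Omega_0$. ∎

*Proof of Theorem 3.1(ii).* Step 1. We choose the step sizes. Since (R) fails, there are sets $S_j$ with $|S_j|\to\infty$, an integer $k\ge1$, and an event $\Omega_1$ of positive probability on which $\kappa(S_j)<k$ for all $j$. Passing to a subsequence and to subsets, we may assume $|S_j|=j^4$ and $\max S_j<\min S_{j+1}$.

Set $a_t=j^{-3}$ for $t\in S_j$ and $a_t=0$ at all other times. Then $\sum_{t\in S_j}a_t=j$ and $\sum_{t\in S_j}a_t^2=j^{-2}$, so (A1) holds. At most one of a family of disjoint segments can meet both $S_j$ and $S_{j+1}$. Therefore

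$$\kappa(S_j\cup S_{j+1})\le2k-1\qquad\text{on }\Omega_1. \tag{B.2}$$

Step 2. We construct the network. Its agents are a symbol $*$ and the pairs $(q,\mathcal C)$, where $0\le q<2k$ and $\mathcal C\subset\mathcal M$ is not connecting for $\mathbf B$. Write $x_0=(0,\emptyset)$ and identify $(2k,\emptyset)$ with $*$. Put $\varphi_l(*)=*$ and

$$\varphi_l(q,\mathcal C)=\begin{cases}(q+1,\emptyset),&\mathcal C\cup\{l\}\text{ is connecting},\\(q,\mathcal C\cup\{l\}),&\text{otherwise.}\end{cases}$$

Let the reset map $\psi$ fix $*$ and send every other agent to $x_0$. Define

$$B_l'=\tfrac12F[\varphi_l]+\tfrac12F[\psi]-I .$$

Suppose $\mathcal C$ is connecting for $\mathbf B$. Applying each $\varphi_l$, $l\in\mathcal C$, once raises the counter $q$ of any agent other than $*$. Repeating this leads to $*$, so $*$ is a root of the new union graph over $\mathcal C$.

If $\mathcal C$ is not connecting for $\mathbf B$, then $\{*\}$ and $\{(0,\mathcal C'):\mathcal C'\subset\mathcal C\}$ are disjoint closed sets of that graph. Hence $\mathbf B'$ and $\mathbf B$ have the same connecting sets.

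Step 3. We show that the products $\Psi'_{t,s}$ of $\mathbf B'$ are not ergodic on $\Omega_1$. Fix a path in $\Omega_1$. Independently declare each time $v$ idle, active, or a reset, with probabilities $1-a_v$, $a_v/2$, and $a_v/2$. Start a particle at $x_0$. At times $v=t-1,\dots,s$, in this order, apply to it the identity, $\varphi_{\theta_v}$, or $\psi$, respectively. Then $\Psi'_{t,s}(x_0,*)$ is the probability that the particle reaches $*$.

Suppose it does. Let $A$ be the set of active times it uses after its last reset before arrival, or after the start if there is no such reset, up to its arrival at $*$. The counter rises from $0$ to $2k$ along $A$, so $\kappa(A)\ge2k$. Moreover, $[\min A,\max A]$ contains no reset.

The set $A$ lies in $\cup_jS_j$, but by (B.2) it lies in no union $S_j\cup S_{j+1}$. Hence $[\min A,\max A]$ contains an entire set $S_j\subset[s,\infty)$. The probability that $S_j$ contains no reset is $(1-j^{-3}/2)^{j^4}\le e^{-j/2}$. For large $s$ and all $t\ge s$, it follows that

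$$\Psi'_{t,s}(x_0,*)\le\sum_{j:\,\min S_j\ge s}e^{-j/2}\le\tfrac12 .$$

Since $\Psi'_{t,s}(*,*)=1$, the products are not ergodic. ∎
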